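# Evading the Euclidean Nearest Neighbor in High Intrinsic Dimension: A Sharp Threshold at (√3 − 1)/2

Claude

*Autonomous unpublished manuscript*

***Abstract*— Amsaleg *et al.* showed, under a continuity assumption, that a relative perturbation of about $(\ln k)/\mathrm{LID}$ lets a query push its nearest neighbor down to expected rank $k$, where LID is the local intrinsic dimensionality. We determine how much of this vulnerability follows from high intrinsic dimension alone. The query and the data are drawn independently from one distribution on Euclidean $\mathbb R^m$ of pointwise dimension at least $D$. Ranks are sample ranks, perturbations are measured relative to the nearest-neighbor distance, and probabilities are averaged logarithmically over the data set size. For each fixed $k\ge2$ there is a sharp threshold $c_k=((k-\sqrt{k^2-k+1})/2)^{1/2}$, which rises from $(\sqrt3-1)/2$ toward $1/2$. For a fixed budget above $c_k$, only an $O(\ln D/D)$ fraction of queries can resist attack, whatever the value of $m$. For a fixed budget below $c_k$, large $m$ and $D\le m-1$, the largest resistant fraction among compactly supported distributions is $\Theta((m-D)/m)$. For $k=2$ this fraction can tend to 1 while $D$ grows linearly in $m$.**

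***Index Terms*— Adversarial attack, intrinsic dimensionality, nearest neighbor, hubness, self-similar measure.**

## I. Introduction

SMALL, deliberate changes to an input can alter the output of a learning system [2], and high dimensionality is often held responsible [3]. For similarity search, Amsaleg *et al.* [1] made this precise through the local intrinsic dimensionality (LID) of [4]. They showed that a relative perturbation of about $k^{1/\mathrm{LID}}-1$ turns an expected rank of 1 into an expected rank of $k$. From this they concluded that vulnerability cannot be avoided, for data of any kind, once size and intrinsic dimension are large.

Their theorems assume that LID is continuous in a certain sense. That assumption forces the LID to equal the ambient dimension (Proposition 1 below). It therefore excludes the case that motivates the notion, in which the intrinsic dimension is much smaller than the number of features. This paper asks how far the conclusion extends to that case.

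### A. From Distances to Directions

Four scenarios are distinguished in [1]. In the two *target-centric* ones, ranks are seen from a fixed point, so only the distances from that point matter. There a cost of order $(\ln k)/D$ follows from dimension $D$ alone, on average over data set sizes (Section III-A).

In the *query-centric* scenarios the vantage point moves, and the directions of the neighbors matter too. We study *farther + query*, which models the evasion of a content filter. The attacker moves the query until its original nearest neighbor has rank $k$ or worse. The attacker sees all the data and may move in any direction.

### B. Contributions

Let $\Pi_k(\delta;m,D)$ be the largest fraction of queries that resist every attack of relative size $\delta$, over compactly supported distributions on $\mathbb R^m$ of pointwise dimension at least $D$. Queries and data are i.i.d., and the fraction is averaged logarithmically over the data set size (Section II-B). Put

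$$c_k=\sqrt{\frac{k-\sqrt{k^2-k+1}}{2}} .$$

Thus $c_2=(\sqrt3-1)/2\approx0.366$, $c_3\approx0.421$, and $c_k$ increases to $1/2$. For fixed $k\ge 2$ and $\delta>0$, Theorems 1–3 give

$$\Pi_k(\delta;m,D)=\begin{cases}O\!\left(\dfrac{\ln D}{D}\right)&\text{if }\delta>c_k,\text{ for all }m\ge D\ge2,\\[3mm] \Theta\!\left(\dfrac{m-D}{m}\right)&\text{if }\delta<c_k,\text{ for large }m\text{ and }0<D\le m-1.\end{cases}$$

High intrinsic dimension therefore does guarantee an attack, but the budget it guarantees tends to $c_k$ and not to zero. Any smaller fixed budget is guaranteed to work exactly when the relative codimension $(m-D)/m$ tends to zero.

The constant has an informal explanation. A resistant query must have its nearest neighbors in a tight cluster. Many queries share that cluster, and they all lean toward a common axis, say with cosine $c$. Moving along the axis reorders the cluster at cost $c$. But the data set also contains points distributed like those other queries, and a larger $c$ brings them closer. Moving toward $k-1$ of them is a second attack. The two costs are equal at $c=c_k$:

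$$\frac{1/2-c_k^2}{\sqrt{c_k^2+(1-c_k^2)/(k-1)}}=c_k. \tag{1}$$

### C. Differences With Previous Studies

The closest sequel to [1] is due to Furon [5]. He derives the limiting law of the cost for sample ranks, as a transformed Beta variable, when the distance distribution is regularly varying. His analysis concerns distances, and it passes to moving queries by appeal to the continuity of LID. The results of [1] and [5] concern a given query, whereas ours concern a typical one and assume no regularity.

Instability results such as [6], [7] also concern distances only. Wang *et al.* [8] study the robustness of labels under nearest-neighbor classification, and [9] computes optimal attacks as distances to Voronoi cells. Khoury and Hadfield-Menell [10] identify high codimension as a source of vulnerability for classifiers on manifolds. Here it is what makes resistance possible. We know of no earlier threshold of the kind proved here.

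Several tools are borrowed.

- The shared clusters are hubs in the sense of [11]. Counting queries in a cone around a data point goes back to Stone [12].
- The choice of signs in Lemma 3 is Bang's [13].
- Charging the geometry at each scale to a loss of entropy is standard for porous measures [14], [15]. In [14], holes of relative size $\alpha$ force a dimension drop proportional to $\alpha^m$. Here we need a drop proportional to $m$.
- Lemmas 1(a) and 5(a) are versions of known facts [16]–[18], proved here for completeness.

### D. Structure of the Article

Section II sets up the model. Section III proves the two upper bounds, and Section IV constructs distributions that match them. Section V discusses consequences and limitations.

## II. Background

### A. Intrinsic Dimensionality

Let $\mu$ be a Borel probability measure on $\mathbb R^m$. Write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $F_x(r)=\mu(B(x,r))$. The LID at $x$ is $\lim_{r\to0}rF_x'(r)/F_x(r)$, when this exists. We use a less restrictive notion.

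*Definition 1:* We write $\dim\mu\ge D$ if $\liminf_{r\to0}\ln F_x(r)/\ln r\ge D$ for $\mu$-almost every $x$.

Where the LID exists, l'Hôpital's rule shows that $\ln F_x(r)/\ln r$ converges to it. The continuity assumption in [1, Sec. III-C] includes the hypotheses of the following statement.

*Proposition 1:* Suppose that for every $y$ in a ball around $x$, the function $F_y$ is positive on $(0,\infty)$ and $\mathrm{LID}(y)$ exists. If $\mathrm{LID}(y)\to\mathrm{LID}(x)$ as $y\to x$, then $\mathrm{LID}(x)=m$.

*Proof:* By the differentiation theorem for measures [19, Ch. 2], $F_y(r)/r^m$ has a finite limit for Lebesgue-almost every $y$, and $r^m/F_y(r)$ has a finite limit for $\mu$-almost every $y$. Points of the first kind have $\mathrm{LID}(y)\ge m$, and points of the second kind have $\mathrm{LID}(y)\le m$. Every ball around $x$ has positive measure in both senses, so it contains points of both kinds. ∎

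### B. The Cost of Evasion

For a finite set $S$ and $x\notin S$, let $r_j(x,S)$ be the $j$-th smallest distance from $x$ to $S$. Let $z(x,S)$ be the nearest point, with ties broken lexicographically.

*Definition 2:* For $k\ge2$, the *evasion cost* is

$$\Delta_k(x,S)=\inf\left\{\frac{|y-x|}{r_1(x,S)}:\ \text{at least }k-1\text{ points of }S\text{ are strictly closer to }y\text{ than }z(x,S)\text{ is}\right\}.$$

Let $X,X_1,X_2,\dots$ be independent with law $\mu$, and let $S_n=\{X_1,\dots,X_n\}$. We always assume $\dim\mu\ge D>0$, so these points are almost surely distinct. Define

$$P_n(\delta)=\Pr[\Delta_k(X,S_n)>\delta],\qquad \bar P(\delta)=\limsup_{N\to\infty}\frac1{\ln N}\sum_{n=k}^N\frac{P_n(\delta)}n .$$

Then $\Pi_k(\delta;m,D)$ is the supremum of $\bar P(\delta)$ over compactly supported $\mu$ on $\mathbb R^m$ with $\dim\mu\ge D$. Section IV-C shows that some averaging over $n$ is necessary.

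The letter $C$ denotes absolute constants, which may change from line to line.

## III. Neighborhood Perturbation Theorems

### A. Distance and Sample Size

Fix $t_0$ with $2^{t_0}\ge3k$. For each integer $t\ge t_0$, called a *time*, choose $n_t\in[2^t,2^{t+1})$. Put $S^t=S_{n_t}$ and $v_t=r_1(X,S^t)$. All estimates below hold for every such choice. When $n_t$ maximizes $P_n(\delta)$ over its dyadic range,

$$\bar P(\delta)\le\limsup_{T\to\infty}\frac1T\,\mathbb E\,\#\{t\le T:\Delta_k(X,S^t)>\delta\}. \tag{2}$$

Given $\eta>0$, the *shell index* $I(r)$ is the integer $i$ with $e^{-(i+1)\eta}<r\le e^{-i\eta}$.

*Lemma 1:*

(a) Almost surely, $v_t$ decreases to 0, and $v_T>2^{-4T/D}$ for all large $T$. Hence the expected number of times $t\le T$ with $v_t\notin(2^{-4T/D},1]$ is $o(T)$.

(b) For $2\le K\le3k$, the expected number of times $t\le T$ with $r_K(X,S^t)>e^\eta v_t$ is at most $CT\ln K/(\eta D)+o(T)$.

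*Proof:* (a) Almost surely $X$ lies in the support of $\mu$, so $v_t\to0$. Also $F_X(r)\le r^{D/2}$ for small $r$. Given $X$, the probability that $v_T\le2^{-4T/D}$ is therefore at most $2^{T+1}2^{-2T}$ for large $T$. Apply the Borel–Cantelli lemma, and then bounded convergence.

(b) Condition on $X$, and consider a ball around $X$ of mass $F>0$. We bound the expected number of times at which it holds between 1 and $K-1$ data points.

- Times with $2^tF\le1$ contribute at most $\sum2^{t+1}F\le4$.
- Times with $2^tF\ge2K$ contribute at most $\sum4/(2^tF)\le2$, by Chebyshev's inequality.
- There are at most $2+\log_2K$ other times.

If $r_K>e^\eta v_t$, then the ball of radius $e^{-I(v_t)\eta}$ holds between 1 and $K-1$ points. By (a), it suffices to sum over the indices $0\le I(v_t)\le3T/(\eta D)$. ∎

For a target at $X$, the two target-centric costs are $r_k/r_1-1$ and $1-r_1/r_k$. Lemma 1(b) shows that they exceed $\delta\le1$ with average probability at most $C\ln k/(\delta D)$. We now let the query move.

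### B. The Geometry of Resistant Queries

Fix $\varepsilon\in(0,1]$ and write $c=c_k$, so that $1/3<c<1/2$. Set $s=\varepsilon/(30k)$, and define $\eta$ by $4(e^{4\eta}-1)=s^2$. In particular $\eta\le s^2/16$.

Let $|S|\ge3k$. We call $x\notin S$ *resistant* for $S$ if $\Delta_k(x,S)>c+\varepsilon$. We call it *marked* for $S$ if in addition $r_{3k}(x,S)\le e^\eta r_1(x,S)$.

The first lemma uses the attack of [1], which moves straight away from the nearest neighbor. This attack fails only when the close competitors form a tight cluster.

*Lemma 2:* Let $x$ be resistant for $S$, with nearest neighbor $z$ at distance $v$. At most $k-2$ points $p\in S$ satisfy both $|x-p|\le e^{2\eta}v$ and $|p-z|>sv$.

*Proof:* Normalize so that $z=0$ and $v=1$, and let $y=4x/3$. For each such $p$,

$$|y-p|^2-|y|^2=\tfrac43\left(|x-p|^2-1\right)-\tfrac13|p|^2<0 .$$

If there were $k-1$ such points, we would have $\Delta_k(x,S)\le1/3<c$. ∎

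The next lemma confines the marked queries of a data point to a bounded number of cones.

*Lemma 3:* For each $z\in S$ there is a set $A(z,S)$ of at most $M=(9/\varepsilon)^{2k}$ unit vectors with the following property. If $x$ is marked for $S$ and $z(x,S)=z$, then some $a\in A(z,S)$ satisfies

$$\langle x-z,a\rangle\ge(c+\varepsilon/2)\,|x-z| .$$

*Proof:* Take $z=0$. Let $p_1,\dots,p_{2k}$ be the points of $S\setminus\{z\}$ nearest to $z$, and let $V$ be their span. Let $A(z,S)$ be an $(\varepsilon/4)$-net of the unit sphere of $V$, of size at most $M$. None of this depends on $x$.

Now let $x$ be marked, and scale so that $|x|=1$. By Lemma 2, at least $(3k-1)-(k-2)>2k$ points of $S\setminus\{z\}$ lie within $s$ of $z$. Hence $|p_i|\le s$ for all $i$.

Choose signs $\beta_i$ that maximize the norm of $w=\sum_i\beta_ip_i/|p_i|$. Flipping one sign cannot increase the norm, so $\beta_i\langle w,p_i\rangle\ge|p_i|$ for every $i$. After flipping all signs if necessary, at least $k$ of them are positive.

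Let $x_V$ be the projection of $x$ onto $V$, and put $y=x-x_V+sw$. If $\beta_i=1$, then $2\langle y,p_i\rangle\ge2s|p_i|>|p_i|^2$, so $p_i$ is closer to $y$ than $z$ is. Therefore

$$c+\varepsilon<|y-x|\le|x_V|+2ks\le|x_V|+\varepsilon/4 .$$

A net vector $a$ within $\varepsilon/4$ of $x_V/|x_V|$ has the required property. ∎

We give each marked $x$ the *label* $(z,a,I(|x-z|))$, making all choices measurably. The third lemma shows that points with a common label cannot all stay resistant once they join the data.

*Lemma 4:* Let $S\subset S'$ be finite sets. Let $W\subset S'\setminus S$ consist of points marked for $S$ with a common label $(z,a,i)$. Suppose that each $x\in W$ is resistant for $S'\setminus\{x\}$ and has $I(r_1(x,S'\setminus\{x\}))=i$. Then $|W|<R:=2^{k+\lceil3/\varepsilon\rceil}$.

*Proof:* Take $z=0$, and rescale so that shell $i$ becomes $(e^{-\eta},1]$. Join two points of $W$ when their directions $x/|x|$ have inner product at least $c^2$.

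If $\ell$ points are pairwise unjoined, the sum of their directions has squared norm at most $\ell+\ell^2c^2$. Its inner product with $a$ is at least $\ell(c+\varepsilon/2)$. It follows that $\ell\le1/(c\varepsilon)<3/\varepsilon$.

Suppose that $|W|\ge R$. Ramsey's theorem then gives $k$ pairwise joined points $x_0,\dots,x_{k-1}$, with directions $u_0,\dots,u_{k-1}$. We attack $x_0$ in the data set $S''=S'\setminus\{x_0\}$.

First we locate $z'=z(x_0,S'')$. The $3k$ points of $S$ nearest to $x_0$ lie within $e^\eta r_1(x_0,S)\le e^{2\eta}r_1(x_0,S'')$ of it. By Lemma 2, applied to $S$ and to $S''$, one of them is within $s$ of both $z$ and $z'$. Thus $|z'|\le2s$.

Let $p$ be the point of least norm in the convex hull of $u_1,\dots,u_{k-1}$. Then $\langle p,u_j\rangle\ge|p|^2$ for $j\ge1$. Writing $p=\sum\lambda_ju_j$ as a convex combination gives

$$|p|^2\ge c^2+(1-c^2)\sum_j\lambda_j^2\ge c^2+\frac{1-c^2}{k-1}.$$

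Put $y=u_0+(1/2-c^2+9s)\,p/|p|^2$. By (1) and $|p|>1/3$, we have $|y-u_0|\le c+27s<1$. For $j\ge1$ we have $\langle y,u_j\rangle\ge1/2+9s$ and $1/2\le|x_j|\le1$. Hence

$$|y-x_j|^2=|y|^2+|x_j|\left(|x_j|-2\langle y,u_j\rangle\right)\le|y|^2-9s .$$

On the other hand, $|y|\le2$ gives $|y-z'|^2\ge|y|^2-8s$. So $x_1,\dots,x_{k-1}$ are all closer to $y$ than $z'$ is, and

$$\Delta_k(x_0,S'')\le e^\eta(c+27s+\eta)\le c+28s<c+\varepsilon .$$

This contradicts the resistance of $x_0$. ∎

### C. Perturbations Above the Threshold

Lemma 4 suggests that resistance cannot last long while $v_t$ stays in one shell. The difficulty is that one data point may serve queries in arbitrarily many shells, so the number of labels is unbounded. We handle this by describing the shell relative to an earlier data set.

*Theorem 1:* Let $k\ge2$, $\varepsilon\in(0,1]$ and $D\ge2$. For every $m$ and every $\mu$ on $\mathbb R^m$ with $\dim\mu\ge D$,

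$$\bar P(c_k+\varepsilon)\le C_{k,\varepsilon}\,\frac{\ln D}{D},$$

where $C_{k,\varepsilon}$ is bounded by a polynomial in $k/\varepsilon$.

*Proof:* Call a time $t$ marked if $X$ is marked for $S^t$. By (2) and Lemma 1(b) with $K=3k$, it suffices to bound the expected number of marked times up to $T$.

*Step 1: Lasting resistance is rare.* Take times $\sigma<\tau$ and $t\ge\tau+2$, and an integer $d$. Let $E(\sigma,\tau,t,d)$ be the event that both of the following hold:

- $X$ is marked for $S^\tau$, and its label $(z,a,i)$ satisfies $z\notin S^\sigma$ and $i=I(r_1(z,S^\sigma))+d$;
- $X$ is resistant for $S^t$, and $I(v_t)=i$.

Condition on $X_1,\dots,X_{n_\tau}$. Since $i$ is determined by $z$, at most $n_\tau M$ labels can occur in this event.

Let $S=S^\tau$ and $S'=S^t\cup\{X\}$. The $n_t-n_\tau+1$ points of $S'\setminus S$ are exchangeable. By Lemma 4, at most $Rn_\tau M$ of these points $x$ satisfy the two conditions with $x$ in place of $X$ and $S'\setminus\{x\}$ in place of $S^t$. Therefore

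$$\Pr[E(\sigma,\tau,t,d)]\le\frac{RMn_\tau}{n_t-n_\tau+1}\le4RM\,2^{\tau-t}.$$

Call the quadruple *long* if

$$2^{t-\tau}\ge RMD\,(\tau-\sigma)^2(1+|d|)^2,$$

which implies $t\ge\tau+2$. For fixed $\tau$, the probabilities of the long quadruples sum to at most

$$\frac8D\sum_{\sigma<\tau}\frac1{(\tau-\sigma)^2}\sum_{d\in\mathbb Z}\frac1{(1+|d|)^2}\le\frac{32}D .$$

So the expected number of long quadruples with $\tau\le T$ whose event occurs is at most $32T/D$.

*Step 2: Few marked times remain.* Split $\{t_0,\dots,T\}$ into maximal blocks on which $I(v_t)$ is constant. Let their lengths be $L_1,\dots,L_J$ and their shell indices be $i_1<\dots<i_J$. By Lemma 1(a), almost surely $L_1+L_2$ stays bounded as $T\to\infty$, and for large $T$,

$$J\le i_J-i_1+1\le\frac{3T}{\eta D}. \tag{3}$$

Consider a block $j\ge3$ that contains a marked time. Let $\tau$ be its first marked time, let $z=z(X,S^\tau)$, and let $\sigma$ be the last time of block $j-2$. Then $v_\sigma>e^\eta v_\tau$, so the triangle inequality gives

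$$(1-e^{-\eta})\,v_\sigma\le r_1(z,S^\sigma)\le2v_\sigma .$$

In particular $z\notin S^\sigma$. With $d=i_j-I(r_1(z,S^\sigma))$, we obtain

$$|d|\le i_j-i_{j-2}+1+\eta^{-1}\ln(2/\eta),\qquad \tau-\sigma\le L_{j-1}+L_j .$$

Let $t$ be a marked time in this block. If $(\sigma,\tau,t,d)$ is long, its event occurs, and $t$ was counted in Step 1. The number of other marked times in the block is at most

$$1+\log_2\!\left(RMD(\tau-\sigma)^2(1+|d|)^2\right)\le3+\log_2(RMD^3)+\frac{2(L_{j-1}+L_j)}D+2|d| .$$

Here we applied $\log_2u\le u$ to $u=(\tau-\sigma)/D$ and to $u=1+|d|$.

Now sum over $j$, using (3) together with

$$\sum_j(L_{j-1}+L_j)\le2T,\qquad\sum_j(i_j-i_{j-2})\le2(i_J-i_1).$$

Almost surely, for large $T$, the marked times not counted in Step 1 number at most $C_{k,\varepsilon}T\ln D/D+o(T)$. Their proportion is at most 1, so the reverse Fatou lemma transfers the bound to expectations. Finally, $1/\eta$ and $\ln(RM)$ are polynomially bounded in $k/\varepsilon$. ∎

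### D. Perturbations Below the Threshold

For smaller budgets, we show that resistance has to be paid for in dimension. In this subsection $\mu$ has compact support.

Let $Z$ be an independent standard Gaussian vector. For $\omega>0$, let $p_\omega$ be the density of $X+\sqrt\omega Z$, and let $h(\omega)$ be its differential entropy. The function $h$ is finite and increasing. It is also concave, since $e^{2h/m}$ is concave by Costa's theorem [20]. We write $\mathrm{KL}$ for relative entropy.

*Lemma 5:*

(a) As $\omega\to0$, we have $-h(\omega)\le\frac12(m-D+o(1))\ln(1/\omega)$.

(b) For all $\omega,\theta>0$ there is a probability density $q$ such that $\ln q$ is $(1/\theta)$-Lipschitz and

$$\mathrm{KL}(p_\omega\|q)\le h(\omega+m\theta^2)-h(\omega).$$

*Proof:* (a) We have $h(\omega)=\frac m2\ln(2\pi\omega)+\mathbb E[-\ln G]$, where

$$G=\int e^{-|X+\sqrt\omega Z-x|^2/(2\omega)}\,d\mu(x)\le1 .$$

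Fix $0<\beta<1/2$. Once $\sqrt\omega|Z|\le\omega^\beta/2$, we have $G\le F_X(\omega^\beta)+\exp(-\omega^{2\beta-1}/8)$. So almost surely $\liminf(-\ln G)/\ln(1/\omega)\ge\beta D$. Apply Fatou's lemma and let $\beta\to1/2$.

(b) Let $q$ be the convolution of $p_\omega$ with the density proportional to $e^{-|y|/\theta}$. The Lipschitz property is inherited from this kernel.

The integral $\int_0^\infty b^{-1/2}e^{-|y|^2/(2b)-b/(2\theta^2)}\,db$ is proportional to $e^{-|y|/\theta}$. The kernel is thus a mixture of centered Gaussians whose variance $b$ has the Gamma law with shape $(m+1)/2$ and mean $(m+1)\theta^2$. Consequently $q=\mathbb E_b\,p_{\omega+b}$.

For fixed $b$, Jensen's inequality gives

$$\ln p_{\omega+b}(y)\ge\mathbb E\ln p_{\omega+b/2}\big(y+\sqrt{b/2}\,Z\big).$$

Integrating against $p_\omega$ yields $\mathrm{KL}(p_\omega\|p_{\omega+b})\le h(\omega+b/2)-h(\omega)$. Now average over $b$, using the convexity of relative entropy, the concavity of $h$, and $(m+1)/2\le m$. ∎

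The next lemma treats one distance scale. A resistant query can be pushed away from its nearest neighbor without demoting it, and this dilation expands volume exponentially in $m$.

*Lemma 6:* Let $\rho>0$ and $\delta\in(0,1]$. The expected number of times $t$ with $v_t\in(\rho/2,\rho]$ and $\Delta_k(X,S^t)>\delta$ is at most

$$\frac C\delta\left[h\!\left(\frac{82\rho^2}m\right)-h\!\left(\frac{\delta^2\rho^2}{32m}\right)+\ln k\right].$$

*Proof:* Put $\Lambda=5m$, and let $t_X$ be the first time with $v_t\le3\rho$. Call a time counted by the lemma *early* if $t<t_X+\Lambda$, and *late* otherwise.

*Late times.* A late time has $v_{t-\Lambda}\le3\rho$ and $v_t>\rho/2$. Given $X$, this has probability at most

$$2^{t+1-\Lambda}F_X(3\rho)\exp\!\left(-2^{t-1}F_X(\rho/2)\right).$$

The sum over $t$ is at most $C2^{-\Lambda}F_X(3\rho)/F_X(\rho/2)$. By Fubini's theorem,

$$\mathbb E\,\frac{F_X(3\rho)}{F_X(\rho/2)}=\int\!\!\int_{B(x',3\rho)}\frac{d\mu(x)}{F_x(\rho/2)}\,d\mu(x')\le25^m .$$

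Indeed, $25^m$ balls of radius $\rho/4$ cover $B(x',3\rho)$, and each contributes at most 1 to the inner integral. The expected number of late times is thus at most $C$.

*Early times.* Condition on the whole data sequence. Take $q$ from Lemma 5(b), with $\omega=\delta^2\rho^2/(32m)$ and $\theta=9\rho/m$.

Let $t(y)$ be the first time at which $S^t$ meets $B(y,2\rho)$, or $\infty$ if there is none. For $z\in S^t$, let $V_{t,z}$ be the set of points $y$ such that

- $t(y)\le t<t(y)+\Lambda$, and
- at most $k-2$ points of $S^t$ are strictly closer to $y$ than $z$ is.

Outside countably many hyperplanes, each $y$ lies in at most $(k-1)\Lambda$ of these sets.

Define $\Phi_z(y)=z+(1+\delta/8)(y-z)$ and $U_{t,z}=B(z,2\rho)\cap\Phi_z^{-1}(V_{t,z})$. The map $\Phi_z$ has Jacobian at least $e^{\delta m/9}$. It moves points of $B(z,2\rho)$ by at most $\delta\rho/4$, which changes $\ln q$ by at most $\delta m/36$. With $\xi=\delta m/12$, it follows that

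$$\int_{U_{t,z}}q\le e^{-\xi}\int_{V_{t,z}}q .$$

Hence the function $f=\min\{1,\Lambda^{-1}\sum_{t,z}\mathbf 1_{U_{t,z}}\}$ satisfies $\int fq\le(k-1)e^{-\xi}$. Since $e^{\xi f}\le1+e^\xi f$, the variational inequality for relative entropy gives

$$\xi\int fp_\omega\le\mathrm{KL}(p_\omega\|q)+\ln\int e^{\xi f}q\le\mathrm{KL}(p_\omega\|q)+\ln k. \tag{4}$$

Let $Y=X+\sqrt\omega Z$. The event $|Y-X|\le\delta\rho/4$ is independent of $X$, and has probability at least $1/2$ by Markov's inequality. Suppose that it holds.

Let $t$ be an early time, let $z=z(X,S^t)$, and let $y=\Phi_z(Y)$. Then $|Y-z|\le2\rho$ and $|y-X|\le\delta\rho/2<\delta v_t$. So at most $k-2$ points are strictly closer to $y$ than $z$ is. Moreover $|y-X|\le\rho/2$ gives $t_X\le t(y)\le t<t_X+\Lambda$. Thus $Y\in U_{t,z}$.

There are at most $\Lambda$ early times, so on this event their number is at most $\Lambda f(Y)$. By (4), their expected number is at most

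$$2\Lambda\int fp_\omega\le\frac{120}\delta\left(\mathrm{KL}(p_\omega\|q)+\ln k\right).$$

Lemma 5(b) completes the proof, since $\omega+m\theta^2\le82\rho^2/m$. ∎

*Theorem 2:* Let $\mu$ be compactly supported in $\mathbb R^m$, with $\dim\mu\ge D>0$. For all $k\ge2$ and $\delta\in(0,1]$,

$$\bar P(\delta)\le C\,\frac{(m-D)\ln(2/\delta)+\ln k}{\delta D}.$$

*Proof:* Put $\omega_i=82\cdot4^{-i}/m$ and $\ell=\lceil\log_4(2624/\delta^2)\rceil$, so that $\ell\le C\ln(2/\delta)$. Apply Lemma 6 with $\rho=2^{-i}$ for $0\le i\le J=\lfloor4T/D\rfloor$. By Lemma 1(a), these scales cover all times $t\le T$ except for an expected number $o(T)$. The entropy terms sum to at most

$$\sum_{i=0}^J\left[h(\omega_i)-h(\omega_{i+\ell})\right]\le\ell\left[h(\omega_0)-h(\omega_{J+\ell})\right]\le\ell\,(m-D)J\ln2+o(T),$$

by Lemma 5(a). Divide by $T$ and use (2). ∎

Two consequences follow.

- If $D=m$, then $\bar P(\delta)\le C\ln k/(\delta m)$. So the order $(\ln k)/m$ found in [1] holds, in our averaged sense, for every compactly supported distribution of full dimension, including singular ones.
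- For fixed $k$ and $\delta$, and $D\le m-1$, we get $\Pi_k(\delta;m,D)=O((m-D)/m)$. This follows from the theorem when $D\ge m/2$, and is trivial otherwise.

## IV. Validation by Construction

We now show that the constant $c_k$ and the linear dependence on codimension cannot be improved. Fix $k\ge2$ and $0<\delta<c=c_k$. Let $\zeta>0$ be a sufficiently small constant depending on $k$ and $\delta$. Throughout, $m$ is large, and $o(1)$ refers to $m\to\infty$, uniformly in the remaining parameters. Put $\alpha=1$ if $k=2$, and $\alpha=1/2$ otherwise.

### A. A Hub and Its Satellites

Let $a$ be a unit vector. Choose $b=\lfloor e^{\zeta^2(m-1)/2}\rfloor$ unit vectors $e_1,\dots,e_b$ orthogonal to $a$, with $\langle e_i,e_j\rangle\le\zeta$ for $i\ne j$. A greedy choice works, because each vector excludes a spherical cap of measure at most $e^{-\zeta^2(m-1)/2}$.

The *satellites* are the balls $B(x_i,\zeta)$, where $x_i=\sqrt{1-c^2}\,e_i$. Each $x_i$ is at distance 1 from the point $ca$.

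Let $L_0=\ln(40/\zeta)$. Take a parameter $L\in[L_0,(L_0+1)m]$, and put $\lambda=e^{-L}$. We place two kinds of small balls, called *cells*, inside $B(0,1)$.

1) *Satellite cells.* In each $B(x_i,\zeta/2)$ choose $Q=\lceil e^{m(L-L_0)}\rceil$ centers at mutual distance at least $20\lambda$. A comparison of volumes shows that this is possible. These cells have radius $\lambda$.

2) *Hub cells.* Let $H=\lceil bQ/m^3\rceil$, and use the centers $(c+j/(mH))\,a$ for $1\le j\le H$. These cells have radius $\lambda'=1/(m^2H)$.

There are $N=bQ+H$ cells, and $\ln N\le mL=O(m^2)$. The hub cells form a fraction $\gamma=H/N\sim m^{-3}$ of them. The distance from any cell to the others is at least 18 times its radius.

Repeat the construction inside every cell by translation and scaling. Let $\nu$ be the self-similar measure [21] that gives mass $N^{-\ell}$ to each cell of level $\ell$. The separation property holds at every level.

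*Lemma 7:* $\dim\nu\ge\dfrac{\ln b+m(L-L_0)}{L+1}$.

*Proof:* Let $\rho_\ell$ be the radius of the level-$\ell$ cell that contains $x$. By the law of large numbers, for $\nu$-almost every $x$,

$$\frac{\ln(1/\rho_\ell)}\ell\to(1-\gamma)L+\gamma\ln(m^2H)\le L+1 .$$

If $\rho_{\ell+1}<r\le\rho_\ell$, separation gives $F_x(r)\le N^{-\ell}$. Hence $\dim\nu\ge\ln N/(L+1)$, and $N\ge bQ$. ∎

*Lemma 8:* Let $X$ have law $\nu$. Let $S$ be an independent i.i.d. sample from $\nu$ whose size is binomial with mean $n^*\in[m^4,b^\alpha/m]$. With probability $1-o(1)$,

$$\Delta_k(X,S)>\delta\qquad\text{and}\qquad r_k(X,S)/r_1(X,S)\le1+O(1/m).$$

*Proof:* Each of the following holds with probability $1-o(1)$.

- The query lies in a satellite that contains no data point. The failure probability is at most $\gamma+n^*/b$.
- If $k\ge3$, no satellite contains two data points. The failure probability is at most $(n^*)^2/b\le m^{-2}$.
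- The hub contains at least $k$ data points. Their number is binomial with mean $n^*\gamma\ge(1-o(1))m$.
- The occupied hub cell of least index contains exactly one data point, which we call $z$. Conditional on which cell this is, the failure probability is at most $2n^*/N\le2/m$.

Assume all four. Put $\delta'=(\delta+c)/2$, and let $|y-X|\le\delta'$.

For any other data point $p$ in the hub, $(p-z)/|p-z|=a+O(1/m)$. Also $|y-z|\le3$, and

$$\langle y-z,a\rangle\le\zeta+\delta'-c+O(1/m),$$

which is negative and bounded away from zero. Hence $\langle y-z,p-z\rangle<0$, and $p$ is farther from $y$ than $z$ is.

We have $|X-z|=1+O(\zeta)$. Any data point $p$ in a satellite satisfies

$$|X-p|^2-|X-z|^2\ge1-2c^2-O(\zeta)>0 .$$

So $z$ is the nearest neighbor of $X$. The hub has diameter $O(1/m)$, which proves the claim about $r_k/r_1$.

A satellite point $p$ is closer to $y$ than $z$ is only if

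$$2\langle y-X,p-z\rangle>|X-p|^2-|X-z|^2 .$$

Suppose that $k-1$ points satisfy this, and let $\bar p$ be their mean. They lie in distinct satellites, so $|\bar p-z|^2\le c^2+(1-c^2)/(k-1)+O(\zeta)$. Averaging the $k-1$ inequalities and using (1), we obtain

$$|y-X|\ge\frac{1/2-c^2-O(\zeta)}{|\bar p-z|}\ge c-O(\zeta).$$

For small $\zeta$ this contradicts $|y-X|\le\delta'$. Therefore $\Delta_k(X,S)\ge\delta'/(1+O(\zeta))>\delta$. ∎

### B. Resistance at Every Large Sample Size

*Theorem 3:* Let $k\ge2$ and $0<\delta<c_k$. There is $\kappa>0$ such that, for all large $m$ and all $0<D\le m-1$, some compactly supported $\mu$ on $\mathbb R^m$ has $\dim\mu\ge D$ and

$$\liminf_{n\to\infty}P_n(\delta)\ge\kappa\,\frac{m-D}m .$$

If $D\le\kappa m$, the right side can be replaced by $1-o(1)$ when $k=2$, and by $1/2-o(1)$ when $k\ge3$, as $m\to\infty$.

*Proof:* Let $G=\lfloor\log_2N\rfloor$. Let $\mu$ be a mixture of translates of $\nu$, with centers at mutual distance at least 20. For each $j\in\{0,\dots,G-1\}$, use $2^j$ translates of weight $2^{-j}/G$. The class $j$ of the translate containing $X$ is then uniformly distributed, and the bound of Lemma 7 holds for $\mu$.

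The level-$\ell$ cell containing $X$ holds a binomial number of data points, with mean

$$n^*=n\,2^{-j}N^{-\ell}/G .$$

After this cell is rescaled to the unit ball, the query and these points are independent with law $\nu$. All other data points are then at distance at least 18, and cannot affect an attack of relative size at most 1. So Lemma 8 applies whenever some $\ell\ge0$ gives $n^*\in[m^4,b^\alpha/m]$.

This condition asks that $j+\ell\log_2N$ lie in an interval of length $w=\log_2(b^\alpha/m^5)<G-1$. For large $n$, the interval lies in the positive half-line. Consecutive numbers of the form $j+\ell\log_2N$ differ by 1, except for one gap of length less than 2 in each period. Hence at least $w-3$ classes $j$ qualify. For all large $n$,

$$P_n(\delta)\ge(1-o(1))\,\frac{w-3}G\ge(\alpha-o(1))\,\frac{\ln b}{\ln N}. \tag{5}$$

For the first claim, choose $L$ so that $L+1=(L_0+1)m/(m-D)$. This lies in the allowed range because $0<D\le m-1$. We have $m(L-L_0)/(L+1)=D$, so $\dim\mu\ge D$. Since $\ln b\ge\zeta^2m/4$ and $\ln N\le mL$, the bound (5) is at least $\kappa(m-D)/m$ for a suitable $\kappa>0$.

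For the second claim, take $L=L_0$. Then $Q=1$ and $\ln b/\ln N\to1$. Lemma 7 gives $\dim\mu\ge\ln b/(L_0+1)\ge\kappa m$, after decreasing $\kappa$ if necessary. ∎

By Lemma 8, the resistant queries constructed here have $r_k/r_1\le1+O(1/m)$. Both target-centric attacks therefore cost $O(1/m)$ at the very points where moving the query costs nearly $c_k$.

### C. The Role of Averaging

A simpler example shows that Theorem 1 cannot hold for each $n$ separately, and that its rate is optimal up to the factor $\ln D$.

Fix any $\delta>0$ and a small $\lambda>0$. Place $N=\lceil\lambda^{-D}\rceil$ cells of radius $\lambda$ in the unit ball, at mutual distance at least $1/5$. This is possible when $2^m\ge N$. The self-similar measure with equal weights has dimension at least $D$.

Suppose that $n/N^\ell\in[1,2]$ and $\ell$ is large. With probability at least $1/5$, the level-$\ell$ cell of the query holds exactly one data point. In that case $\Delta_k\ge1/(20\lambda)-1/2>\delta$. Such $n$ have logarithmic density $\ln2/\ln N$. Hence

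$$\limsup_{n\to\infty}P_n(\delta)\ge1/5\qquad\text{and}\qquad\bar P(\delta)=\Omega(1/D).$$

## V. Conclusion

For i.i.d. queries and data in Euclidean space, and on logarithmic average over data set sizes, high intrinsic dimension guarantees evasion for almost all queries at every fixed budget above $c_k$, and at no fixed budget below it. Below the threshold, the largest possible resistant fraction is proportional to the relative codimension, for compactly supported distributions with $m$ large and $D\le m-1$. The continuity assumption of [1] places that analysis at codimension zero, where its order of magnitude survives without any smoothness.

### A. Adversarial Retrieval

Nearly equal neighbor distances suffice to make target-centric attacks cheap, but they do not suffice when the query moves. Lemma 2 identifies the missing measurement, which is how far the neighbors are from one another relative to their distance from the query. Our examples are synthetic, and we make no claim about how often such clusters occur in real feature spaces.

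Three quantitative questions remain open: the behavior at $\delta=c_k$, the best dependence on $\delta$ in Theorem 2, and whether the probability $1/2$ in Theorem 3 can be raised for $k\ge3$.

### B. Adversarial Classification

For $k=2$, Theorem 3 gives distributions of arbitrarily high dimension on which almost all queries keep their nearest neighbor under any fixed relative budget below $(\sqrt3-1)/2$. At these queries, the 1-NN classifier is stable at that budget for every labeling of the data, and *closer + query* attacks of that size fail as well.

The upper bounds show only that the nearest neighbor can be displaced. They do not show that a prescribed point, or a point of another class, can be put in its place.
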